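# Optimality Cuts with a Tight Approximation Guarantee for Stochastic Covering Programs with Independent Random Yields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage stochastic covering programs with binary first stage variables and relatively complete mixed integer recourse. The columns of the technology matrix are independent, with arbitrary explicitly listed distributions. Let $\Delta$ bound the number of rows affected by one decision, let $p$ be the least probability of a realization of a row, and let $K=\max\{1,\lceil\log_2\log_2(1/p)\rceil\}$. Two new families of optimality cuts give a randomized polynomial time L-shaped algorithm with approximation ratio $\ln(\Delta K)+O(\ln\ln(\Delta K+2))$. The number of scenarios may be exponential and the penalties arbitrarily large. Conversely, when $\Delta$ exceeds a constant and a fixed power of $\ln K$, the ratio $\ln(\Delta K)-O(\ln\ln(\Delta K))$ is NP-hard to achieve. In this range, and up to lower order terms, random yields therefore add $\ln\ln\ln(1/p)$ to the approximation threshold $\ln\Delta$ of deterministic covering.

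Key words: Stochastic integer programming, L-shaped method, covering, random yields, approximation threshold.

## Résumé

Nous étudions des programmes stochastiques de recouvrement à variables initiales binaires et à recours mixte relativement complet, dont les colonnes technologiques sont indépendantes et de lois explicitement données. Deux nouvelles familles de coupes fournissent un algorithme probabiliste polynomial de rapport $\ln(\Delta K)+O(\ln\ln(\Delta K+2))$. Améliorer le terme principal est NP-difficile dès que $\Delta$ dépasse une constante et une puissance fixe de $\ln K$.

Mots-clés : Programmation stochastique en nombres entiers, recouvrement, rendements aléatoires, seuil d'approximation.

## 1. Introduction

A stochastic integer program is hard both because its decisions are discrete and because its data are random. It is natural to ask how much the second difficulty adds to the first. The integer L-shaped method of Laporte and Louveaux (1993) solves programs with binary first stage variables in finitely many steps. Its authors stressed that its efficiency depends on good lower bounding functionals for the expected recourse cost. They illustrated it on a production model in which inputs have random yields and a penalty is due for each output that misses its target. Later work improved the cuts (Angulo, Ahmed and Dey, 2016) or convexified each scenario (Carøe and Schultz, 1999; Zou, Ahmed and Sun, 2019). As we shall see, the original cuts and all scenario convexifications together can leave a gap proportional to the number of inputs, even with one output.

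The production model is a covering program, and the deterministic theory of such programs is essentially complete. Suppose each column has at most $\Delta$ nonzero entries. The knapsack cover inequalities of Carr et al. (2000) give the ratio $O(\log\Delta)$ (Kolliopoulos and Young, 2005). This was sharpened to $\ln\Delta+O(\ln\ln\Delta)$ by Chekuri and Quanrud (2019) and by Chen, Harris and Srinivasan (2021), which matches the lower bound of Trevisan (2001).

Shmoys and Swamy (2006) and Byrka and Srinivasan (2018) obtained logarithmic ratios for stochastic covering. They allow demand distributions known only through sampling, which we do not. In their integer models, however, the contribution of a first stage variable is known when it is bought, and the sample size grows polynomially with the ratio of second to first stage costs. For random coefficients, the guarantees we know of concern chance constraints, for instance one knapsack row (Kleinberg, Rabani and Tardos, 2000; De, 2018) or continuous covering variables (Xie and Ahmed, 2020). Applying a deterministic algorithm to the extensive form does not help. With $n$ independent columns this form has exponential size, and the guarantee becomes of order $n$ or worse.

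This paper determines the approximation threshold of covering programs with independent random columns, except when $\Delta$ is very small. If each realization of a row has probability at least $p$, the threshold is

$$\ln\Delta+\ln\ln\ln(1/p)$$

up to lower order terms. The upper bound holds for every $\Delta$ and does not depend on the penalties. It comes from two families of optimality cuts: at any fractional point, we either find a violated cut or round the point. The lower bound holds when $\Delta$ exceeds a constant and a fixed power of $\ln\ln\ln(1/p)$. It shows that the triple logarithm is unavoidable, already in the production model.

Several ingredients are borrowed. Alternating between rounding and cutting, after fixing the large variables, goes back to Carr et al. (2000). We repair rounded solutions row by row, as Chekuri and Quanrud (2019) do. Logarithms of moment generating functions serve as linear surrogates in Kleinberg, Rabani and Tardos (2000), and give safe approximations of chance constraints in Nemirovski and Shapiro (2006). The new elements are the two families of cuts, a stopping time argument that lets one logarithm pay for both stages and for rare events, and an encoding of many covering constraints in one random row.

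Section 2 gives the model and the two theorems. The cuts are derived in Section 3, the method is described in Section 4, and its implementation in Section 5. Section 6 proves the lower bound, and Section 7 contains an example.

## 2. Two-Stage Covering Programs with Random Yields

We consider the program

$$z^*=\min\{z(x)=cx+Q(x)\mid x\in X\},\qquad Q(x)=E\,v\big(\omega,(h(\omega)-Tx)^+\big),\tag{1}$$

$$v(\omega,r)=\min\{q(\omega)y\mid W(\omega)y\ge r,\ y\in Y\}.\tag{2}$$

The matrix $T$ has rows $j=1,\dots,m$ and columns $i=1,\dots,n$, and a scenario is $\xi=(\omega,T)$. The set $Y$ is defined by nonnegativity, optional upper bounds, and integrality of some components. Column $i$ *meets* row $j$ if $P(T_{ji}>0)>0$, and $N_j$ is the set of columns meeting row $j$.

**Assumption 1.** All data are nonnegative and rational, and $v(\omega,h(\omega))<\infty$ for every $\omega$. After scaling, $h$ and $T$ are integer.

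**Assumption 2.** The variable $\omega$ and the $n$ columns of $T$ are mutually independent. Each is given by a list of its values and their probabilities. Entries of one column may be dependent.

**Assumption 3.** The columns are partitioned into groups, and each row is met by at most one column of each group. The set $X$ consists of the binary vectors satisfying given constraints $x_i\le x_{i'}$, each between two columns of one group.

Singleton groups give $X=\{0,1\}^n$. Independent random demands can be represented by columns of zero cost.

In the *production model* of Laporte and Louveaux, input $i$ forms a group. It has an opening variable $x_{i0}$ and variables $x_{ij}\le x_{i0}$, where $x_{ij}$ contributes a random yield to row $j$ alone. The recourse variables are binary, $W=\mathrm{diag}(h)$, and $q_j$ is the penalty for missing the target $h_j$. With independent, explicitly listed yields, the three assumptions hold.

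Let $\Delta\le m$ be the least positive integer such that every group meets at most $\Delta$ rows and every column of every $W(\omega)$ has at most $\Delta$ nonzero entries. Let $p$ be the least positive probability of a realization of a single row of $T$, and let $K$ be the least positive integer with

$$p\ge 2^{-2^K}.$$

If $L$ is the length of the input, then $K=O(\log L)$. A deterministic $T$ has $K=1$.

**Theorem 1.** Under Assumptions 1–3, there is a randomized algorithm, running in time polynomial in $L$, which with probability at least $1-2^{-L}$ returns $x\in X$ with

$$z(x)\le\big(\ln(\Delta K)+O(\ln\ln(\Delta K+2))\big)\,z^*.$$

The bound remains true when the second stage is solved by a randomized polynomial time policy supplied with $x$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Fix positive integers $\Delta,K$ with $\Delta\ge\max\{C,(\ln K)^C\}$. On instances of the production model with independent yields and parameters at most $\Delta$ and $K$, it is NP-hard to approximate $z^*$ within $\ln(\Delta K)-C\ln\ln(\Delta K)$.

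We now prepare the proof of Theorem 1. Let $\alpha$ be the least positive integer with

$$e^{\alpha}\ge 10^5\,\Delta K\,\alpha^{11}.\tag{3}$$

Then $\alpha>20$ and $\alpha=\ln(\Delta K)+O(\ln\ln(\Delta K+2))$. We shall prove the ratio $\alpha+11$.

At the loss of a factor $1+1/\alpha$, we may take $Y=\{0,1\}^{n_2}$. First bound each variable by a value sufficient to cover alone every row in which it appears. Next restrict each continuous variable to multiples of $2^{-s}$ times its bound. Rounding up to this grid preserves feasibility, and a solution of cost zero keeps cost zero. Positive values of $v$ at integer points $r\le h(\omega)$ are at least $2^{-\mathrm{poly}(L)}$, so a polynomial $s$ suffices. Finally, expand each variable in binary. This does not change $\Delta$.

We identify sets of columns with their incidence vectors, and write $T_j(S)=\sum_{i\in S}T_{ji}$, with the same convention for other vectors. The vector $r_J$ agrees with $r$ on the rows in $J$ and is zero elsewhere. Let $v_j(\omega,t)$ be the cost of covering a shortfall $t^+$ in row $j$ alone, and put $Q_j(x)=E\,v_j(\omega,h_j-T_jx)$. Then

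$$v(\omega,r)\le\sum_j v_j(\omega,r_j)\le\Delta\,v(\omega,r).\tag{4}$$

For the first inequality, take the union of the solutions for the separate rows. For the second, restrict an optimal $y$ to the variables appearing in each row.

In polynomial time one can construct nondecreasing step functions $u_j(\omega,\cdot)$, with polynomially many steps, such that

$$v_j\le u_j\le 2v_j,$$

together with solutions attaining their values. This is the usual knapsack scaling. For each positive $q_k$, discard the dearer variables, round costs up to multiples of $q_k/n_2$, and maximize $W_jy$ for each rounded total by dynamic programming. Add the solution consisting of all free variables. Then $u_j(\omega,t)$ is the least cost of a listed solution with $W_jy\ge t$. Define

$$G_j(S,t)=E\,u_j\big(\omega,h_j-T_j(S)-t\big),\qquad G_j(S)=G_j(S,0).$$

Two published results will be used.

**Fact A** (Li and Shi, 2014). For explicitly given independent integer random variables, the probability that their sum is at most a given integer has a deterministic fully polynomial approximation scheme.

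Each $G_j(S,t)$ is a nonnegative combination of polynomially many such probabilities, so it has such a scheme too. The same holds after conditioning on $\omega$ and on some columns.

**Fact B** (Grötschel, Lovász and Schrijver, 1988, Chapter 6). Suppose a procedure, given a rational point, either accepts it or returns a violated linear inequality of encoding length at most $\varphi$. With a number of calls and operations polynomial in $\varphi$ and the dimension, the ellipsoid method either reaches an accepted point or produces returned inequalities with no common solution.

We also use the following form of Chernoff's bound. If $Z$ is a sum of independent variables in $[0,1]$, with $EZ\ge\mu$ and $\mu\le\alpha$, then

$$P(Z\le s)\le\alpha^sE\alpha^{-Z}\le\alpha^s e^{-(1-1/\alpha)\mu}\le\alpha^se^{1-\mu}.\tag{5}$$

## 3. Optimality Cuts

For a target value $\Theta>0$, the *current problem* is to find $(x,\theta,\theta_1,\dots,\theta_m)$ satisfying the cuts generated so far and

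$$\text{(CP)}\qquad cx+\theta\le\Theta,\qquad \sum_j\theta_j\le\Delta\theta,\qquad \theta_j\ge0,\qquad x\in\overline X,$$

where $\overline X\subseteq[0,1]^n$ is the linear relaxation of $X$. We call a cut *valid* if it holds at $(x,Q(x),Q_1(x),\dots,Q_m(x))$ for every $x\in X$. By (4), if (CP) becomes infeasible under valid cuts, then $z^*>\Theta$.

The first family, the *tail cuts*, accounts for rare and expensive shortfalls in one row. Fix a set $A$ of columns, a row $j$, and integers $\ell,t\ge1$. Put

$$\psi_i=-\frac1\ell\log_2E\,2^{-(\ell+1)T_{ji}/t}.$$

For $i\in N_j\setminus A$, let $a_i$ be a multiple of $1/(2n)$ with

$$\min\{1,\psi_i\}\le a_i\le\min\{1,\psi_i+1/n\},$$

and let $a_i=0$ for all other $i$.

**Proposition 3.** (a) The following cut is valid:

$$\theta_j\ge2^{-\ell-2}\,G_j(A,t-1)\,(1-ax).\tag{6}$$

(b) If $a(S)\ge6$, then $P(T_j(S\setminus A)<t)\le2^{-3\ell}$.

*Proof.* For any set $S$, let $Z=T_j(S\setminus A)$. By independence,

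$$E\,2^{-(\ell+1)Z/t}=2^{-\ell\psi(S\setminus A)}.$$

(a) Let $S\in X$. There is nothing to prove if $a(S)\ge1$. Otherwise $\psi_i\le a_i$ on $S\setminus A$, so $\psi(S\setminus A)<1$. Hence $2^{-\ell}<P(Z<t)+2^{-\ell-1}$, and $P(Z\le t-1)>2^{-\ell-1}$. Now $T_j(S)\le T_j(A)+Z$, and $Z$ is independent of $(\omega,T_j(A))$. Since $v_j\ge u_j/2$, we obtain $Q_j(S)\ge2^{-\ell-2}G_j(A,t-1)$.

(b) Here $\psi(S\setminus A)\ge5$. Markov's inequality gives $P(Z<t)\le2^{\ell+1-5\ell}\le2^{-3\ell}$. ■

Only $K$ tail cuts per row need be examined at a point $(\bar x,\bar\theta,\bar\theta_1,\dots,\bar\theta_m)$ satisfying (CP). Put

$$A=\{i\mid\alpha\bar x_i\ge1\},$$

and let $\eta_j$ be the least positive multiple of $\Theta/m$ with $\eta_j\ge\bar\theta_j$. Then

$$\sum_j\eta_j\le2\Delta\Theta.\tag{7}$$

For $k=0,\dots,K-1$ and $\ell=2^k$, find an integer $t_{jk}\ge0$ such that

$$G_j(A,t_{jk})\le2^{\ell+3}\alpha\eta_j,\qquad\text{and}\qquad G_j(A,t_{jk}-1)\ge2^{\ell+2}\alpha\eta_j\ \text{ if }t_{jk}\ge1.\tag{8}$$

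To do so, use Fact A to get estimates between $G_j/2$ and $G_j$, and test whether the estimate at $t$ is at least $2^{\ell+2}\alpha\eta_j$. The test fails at $t=\max_\omega h_j(\omega)$. If it fails at $0$, take $t_{jk}=0$. Otherwise bisection finds a success at $t_{jk}-1$ and a failure at $t_{jk}$.

Call $(j,k)$ *active* if $t_{jk}\ge1$, and let $a^{jk}$ be the corresponding vector $a$. It is computable in polynomial time, because $\ell$ is polynomial in $L$. By (6), (8) and $Q_j\ge0$, the cut

$$\theta_j\ge\alpha\eta_j(1-a^{jk}x)\tag{9}$$

is valid. If the current point satisfies it, then

$$a^{jk}\bar x\ge1-1/\alpha.\tag{10}$$

We say that $S\supseteq A$ *secures* row $j$ if $a^{jk}(S)\ge6$ for every active $(j,k)$.

**Corollary 4.** If $S$ secures row $j$, then $G_j(S)\le24\alpha\eta_j$.

*Proof.* Let $Z=T_j(S\setminus A)$. Then $P(Z<t_{jk})\le2^{-3\cdot2^k}$ for every $k$, the inactive case being trivial. For $k=K-1$ this bound is smaller than $p$, so the probability is zero. Distinguish cases according to the least $k$ with $Z\ge t_{jk}$. By (8),

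$$G_j(S)=E\,G_j(A,Z)\le8\alpha\eta_j\Big(2+\sum_{k\ge1}2^{2^k}\,2^{-3\cdot2^{k-1}}\Big)\le24\alpha\eta_j.\qquad■$$

The second family, the *shortfall cuts*, accounts for recourse actions shared between rows. Call $\pi\in\mathbb R^m_+$ a *price vector* for $(\omega,r)$ if $\pi(J)\le v(\omega,r_J)$ for every set $J$ of rows. For $S\supseteq A$ and a scenario $\xi$, define

$$r_j=(h_j-T_j(S))^+,\qquad Z_j=T_j(S\setminus A),\qquad b_{ji}=\begin{cases}\min\{1,T_{ji}/(Z_j+1)\}&i\notin A,\\0&i\in A.\end{cases}\tag{11}$$

**Proposition 5.** For each $\xi$, let $\pi$ be any price vector for $(\omega,r)$. Then the following cut is valid:

$$\theta\ge\Lambda(x):=E\sum_j\pi_j(1-b_jx).\tag{12}$$

*Proof.* Fix $x\in X$ and $\xi$, and let $J=\{j\mid b_jx<1\}$. For $j\in J$ we have $\sum_{i\notin A}T_{ji}x_i<Z_j+1$. By integrality, $T_jx\le T_j(A)+Z_j=T_j(S)$. Thus $(h-Tx)^+\ge r_J$, and

$$\sum_j\pi_j(1-b_jx)\le\pi(J)\le v(\omega,r_J)\le v(\omega,(h-Tx)^+).$$

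Taking expectations gives the result. ■

## 4. The L-Shaped Method with Rounding

We first show how to choose the prices. Put $\kappa(s)=\alpha e^{1-\alpha(1-s)}$. The number $\sigma_j$ below represents the share of row $j$ assigned to the first stage.

**Proposition 6.** Let $\omega$, an integer vector $0\le r\le h(\omega)$ and a rational $\sigma\in[0,1]^m$ be given. In polynomial time one can compute deterministically a price vector $\pi$, with $\pi_j=0$ whenever $\sigma_j=1$, and draw a feasible solution $y$ of (2) such that

$$E\,qy\le(\alpha+1)\sum_j\pi_j(1-\sigma_j)+\sum_j\kappa(\sigma_j)\,u_j(\omega,r_j).\tag{13}$$

*Proof.* For a row $j$ and a set $B$ of recourse variables with $d=r_j-W_j(B)>0$, consider the inequality

$$\sum_{k\notin B}\min\{1,W_{jk}/d\}\,y_k\ge1-\sigma_j.\tag{14}$$

For a family $\mathcal F$ of these inequalities, let $\mathrm{val}(\mathcal F)$ be the minimum of $qy$ subject to $\mathcal F$ and $y\ge0$. The vector of ones is feasible. Take an optimal dual solution, and let $\pi_j$ be the sum of the multipliers belonging to row $j$. Then $\mathrm{val}(\mathcal F)=\sum_j\pi_j(1-\sigma_j)$.

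A binary solution covering $r_J$ satisfies (14) with right-hand side $1$ for $j\in J$, and with right-hand side $0$ for other $j$. By weak duality, $\pi$ is a price vector. Setting $\pi_j=0$ when $\sigma_j=1$ preserves both properties.

Accept a vector $\bar y\ge0$ if it satisfies (14) for $B=\{k\mid\alpha\bar y_k\ge1\}$ and all relevant $j$. Starting from $\mathcal F=\emptyset$, apply Fact B with the additional constraint $qy\le(1+1/\alpha)\mathrm{val}(\mathcal F)$. If no point is accepted, add the returned inequalities (14) to $\mathcal F$ and repeat. After the first repetition the value is positive and has polynomial encoding length. It then grows by a factor of at least $1+1/\alpha$ each time, and never exceeds $\sum_kq_k$. We therefore obtain, in polynomial time, an accepted $\bar y$ with $\alpha q\bar y\le(\alpha+1)\mathrm{val}(\mathcal F)$.

Set $y_k=1$ independently with probability $\min\{1,\alpha\bar y_k\}$. Row $j$ is left uncovered only if the left-hand side of (14) is less than $1$. By (5), this has probability at most $\kappa(\sigma_j)$. For each uncovered row, add the solution attaining $u_j(\omega,r_j)$. ■

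We apply this proposition with $r$ and $b$ as in (11) and with $\sigma_j=\min\{1,b_j\bar x\}$. Taking expectations in (13) gives

$$Q(S)\le(\alpha+1)\Lambda(\bar x)+F(S),\qquad F(S):=\sum_jE\big[\kappa(\sigma_j)\,u_j(\omega,r_j)\big].\tag{15}$$

The same bound holds for the cost of the policy in Proposition 6. It remains to find $S$ with $c(S)+F(S)$ small.

**Proposition 7.** Suppose the current point satisfies (CP) and all cuts (9). In polynomial time one can draw a set $S\in X$ that always secures every row and satisfies

$$E\,[c(S)+F(S)]\le(\alpha+1)\,c\bar x+\Theta.$$

*Proof.* *Construction.* For each group $g$, draw $U_g$ independently and uniformly in $(0,1]$. With $g(i)$ denoting the group of $i$, put

$$S_\tau=A\cup\{i\mid U_{g(i)}\le\tau\bar x_i\}\qquad(\tau=0,1,\dots,\alpha).$$

These sets increase with $\tau$ and belong to $X$, and $E\,c(S_\alpha)\le\alpha c\bar x$. The columns of $N_j$ lie in distinct groups. Hence (5) and (10) give, for every active pair,

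$$P\big(a^{jk}(S_\tau)<6\big)\le\alpha^6e^{2-\tau}.\tag{16}$$

For each active pair we also define a repair set $R_{jk}$. Let $\tilde c_i$ be the cost of the smallest member of $X$ containing $i$. Order the columns with $a_i^{jk}>0$ by increasing $\tilde c_i/a_i^{jk}$, and take the shortest prefix of $a^{jk}$-weight at least $6$. Let $R_{jk}$ be the smallest member of $X$ containing this prefix.

Outside $A$, the vector $8\bar x$ has entries in $[0,1]$, and its weight is at least $7$ by (10). The prefix therefore exists. Its weight is below $7$, and it is a cheapest fractional solution for its own weight. Consequently

$$c(R_{jk})\le8\sum_{i\in N_j}\tilde c_i\bar x_i.$$

Since $\bar x\in\overline X$, the term $\tilde c_i\bar x_i$ is at most the contribution of group $g(i)$ to $c\bar x$. It follows that $\sum_{j,k}c(R_{jk})\le8\Delta K\,c\bar x$.

Let $S$ be the union of $S_\alpha$ and of the sets $R_{jk}$ for which $a^{jk}(S_\alpha)<6$. Then $S\in X$, and $S$ secures every row. By (3) and (16),

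$$E\,c(S)\le\big(\alpha+8\Delta K\alpha^6e^{2-\alpha}\big)c\bar x\le(\alpha+1)\,c\bar x.$$

*The bound on $F$.* Fix $j$. Let $\tau_j$ be the least $\tau<\alpha$ for which $S_\tau$ secures row $j$, and let $\tau_j=\alpha$ if there is none. By (16),

$$P(\tau_j=\tau)\le K\alpha^6e^{3-\tau}\qquad(0\le\tau\le\alpha).\tag{17}$$

We claim that, with the expectation taken over both $S$ and $\xi$,

$$E\big[\kappa(\sigma_j)u_j(\omega,r_j)\mid\tau_j=\tau\big]\le24\,\alpha^4e^{3-\alpha+\tau}\eta_j.\tag{18}$$

For $\tau=\alpha$, this follows from $\kappa\le e\alpha$ and Corollary 4.

Let $\tau<\alpha$. Condition on $\xi$ and on $S_0\cap N_j,\dots,S_\tau\cap N_j$; these sets determine whether $\tau_j=\tau$. The events $i\in S_\alpha$, for $i\in N_j\setminus A$, remain independent. Each has probability $1$ or $(\alpha-\tau)\bar x_i/(1-\tau\bar x_i)$, and hence at least $(\alpha-\tau)\bar x_i$. Define

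$$f(t)=\sum_{i\notin A}\min\{1,T_{ji}/(t+1)\}\,\bar x_i.$$

This function is nonincreasing and tends to zero, and $\sigma_j=\min\{1,f(Z_j)\}$.

For $0<s\le1$, let $t$ be the largest nonnegative integer with $f(t)\ge s$. If there is none, then $\sigma_j<s$. Otherwise, $\sigma_j\ge s$ implies $T_j(S_\alpha\setminus A)\le Z_j\le t$, and so

$$\sum_{i\in S_\alpha\setminus A}\min\{1,T_{ji}/(t+1)\}<1.$$

This sum has conditional mean at least $(\alpha-\tau)s$. By (5), the conditional probability of $\sigma_j\ge s$ is at most $\alpha e^{1-(\alpha-\tau)s}$. This also holds for $s=0$. Dividing $[0,1]$ into $\alpha$ equal intervals, we find that the conditional mean of $\kappa(\sigma_j)$ is at most

$$\sum_{\nu=0}^{\alpha-1}\kappa\Big(\frac{\nu+1}\alpha\Big)\,\alpha e^{1-(\alpha-\tau)\nu/\alpha}=\sum_{\nu=0}^{\alpha-1}\alpha^2e^{3-\alpha+\tau\nu/\alpha}\le\alpha^3e^{3-\alpha+\tau}.$$

Moreover, $u_j(\omega,r_j)\le u_j(\omega,h_j-T_j(S_\tau))$, and the latter quantity is fixed by the conditioning. On $\{\tau_j=\tau\}$, its mean over $\xi$ is $G_j(S_\tau)\le24\alpha\eta_j$. This proves (18).

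The factors $e^{-\tau}$ and $e^{\tau}$ cancel in the product of (17) and (18). Summing over the $\alpha+1\le2\alpha$ values of $\tau$ and over $j$, and using (7) and (3), we obtain

$$E\,F(S)\le96e^6\,\Delta K\alpha^{11}e^{-\alpha}\,\Theta\le\Theta.\qquad■$$

For a given $\Theta$, the method is as follows.

**Step 1:** Obtain a point from the ellipsoid method. If the constraints generated so far are found to be inconsistent, stop and report $z^*>\Theta$. If the point violates (CP), return a violated constraint and repeat this step.

**Step 2:** Compute $A$ and the tail cuts (9). If one is violated, impose it and go to Step 1.

**Step 3:** Draw $S$ as in Proposition 7, and compute $\hat F$ with $|\hat F-F(S)|\le\Theta$. Repeat until $c(S)+\hat F\le(\alpha+1)c\bar x+3\Theta$.

**Step 4:** With the prices of Proposition 6, compute an affine function $\hat\Lambda$ satisfying $|\hat\Lambda-\Lambda|\le\Theta/\alpha$ on $[0,1]^n$. If the cut $\theta\ge\hat\Lambda(x)-\Theta/\alpha$ is violated, impose it and go to Step 1.

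**Step 5:** Stop and return $S$.

## 5. Implementation

Ordinary sampling cannot provide the estimates in Steps 3 and 4, since these expectations may be dominated by exponentially rare scenarios. We combine importance sampling in the manner of Karp, Luby and Madras (1989) with the reduction from sampling to counting of Jerrum, Valiant and Vazirani (1986).

For the set $S$ drawn in Step 3, put $V(\xi)=\sum_ju_j(\omega,r_j)$ and $\Gamma=EV$. Since $S$ secures every row, Corollary 4 and (7) give

$$\Gamma\le48\alpha\Delta\Theta.\tag{19}$$

**Proposition 8.** Let $\phi(\xi)$ be computable in polynomial time, with $0\le\phi\le V$. Then $E\phi$ can be estimated within $\varepsilon\Gamma$, with probability at least $1-\delta$, in time polynomial in $L$, $1/\varepsilon$ and $\log(1/\delta)$.

*Proof.* Fact A detects the trivial case $\Gamma=0$. Otherwise draw $\omega$, and then the columns one at a time. At each draw, weight every possible value by its probability times an estimate of the conditional mean of $V$, given this value and the earlier draws. By Fact A, each estimate can be taken between the true mean and $1+1/(2n+2)$ times that mean.

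The resulting probability $\tilde P(\xi)$ is known exactly. The ratios of successive conditional means telescope, so

$$\tilde P(\xi)\ge\Big(1+\frac1{2n+2}\Big)^{-(n+1)}\frac{P(\xi)V(\xi)}{\Gamma}\ge\frac{P(\xi)V(\xi)}{2\Gamma}.$$

Under $\tilde P$, the variable $\phi P/\tilde P$ therefore lies in $[0,2\Gamma]$ and has mean $E\phi$. Hoeffding's inequality completes the proof. ■

*Proof of Theorem 1.* By (4), $\sum_j\pi_j\le v(\omega,r)\le V$. Up to sign, each of the $n+1$ coefficients of $\Lambda$ is thus the mean of a function between $0$ and $V$. The same is true of $F(S)/(e\alpha)$, whose integrand can be evaluated to any required precision. By (19) and Proposition 8, the estimates in Steps 3 and 4 take polynomial time and fail with exponentially small probability.

We estimate the coefficients of $\Lambda$ within $\Theta/(2\alpha(n+1))$ and round them to multiples of this number. All cuts then have an encoding length bounded by a polynomial that does not depend on the current point. By Fact B, Step 1 is executed polynomially many times.

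The bound in Proposition 7 is at most $(\alpha+2)\Theta$. By Markov's inequality, a draw satisfies

$$c(S)+F(S)\le(\alpha+1)c\bar x+2\Theta$$

with probability at least $1/(\alpha+3)$, and such a draw passes Step 3. Polynomially many draws therefore suffice, except with exponentially small probability. From now on, suppose that none of these failures occurs.

All cuts are then valid, so a report that $z^*>\Theta$ is correct. If Step 5 is reached, then

$$c(S)+F(S)\le(\alpha+1)c\bar x+4\Theta,\qquad\Lambda(\bar x)\le\bar\theta+2\Theta/\alpha.$$

By (15),

$$z(S)\le(\alpha+1)(c\bar x+\bar\theta)+7\Theta\le(\alpha+8)\Theta,$$

and this also bounds the cost of $S$ with the policy of Proposition 6.

It remains to choose $\Theta$. Let $S^0$ be the largest member of $X$ of cost zero. We have $z^*=0$ exactly when $\sum_jG_j(S^0)=0$, which Fact A decides. In that case return $S^0$, with the solutions attaining the $u_j$ as recourse.

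Otherwise $z^*\ge z_0$, where $z_0$ is the smaller of two numbers: the least positive first stage cost, and the least scenario probability times the least positive recourse coefficient $q_k(\omega)$. Run the method for $\Theta=z_0(1+1/\alpha)^\nu$, $\nu=0,1,\dots$, until it returns a set. This happens after polynomially many runs, with $\Theta\le(1+1/\alpha)z^*$. Including the loss from making $y$ binary, the ratio is at most

$$(\alpha+8)(1+1/\alpha)^2\le\alpha+11.$$

A union bound keeps the total failure probability below $2^{-L}$. ■

We have not tried to reduce the constants, and we make no claim about the practical speed of this implementation. The cuts (6) and (12) can, however, be added to any branch-and-cut procedure.

If deterministic subproblems are solved exactly, as is customary in the integer L-shaped method, the second stage need not be a covering program.

**Corollary 9.** Keep Assumptions 1–3, but replace (2) by any nondecreasing function with $v(\omega,0)=0$, with rational values of polynomial length, and with

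$$v(\omega,\max\{r,r'\})\le v(\omega,r)+v(\omega,r'),$$

where the maximum is componentwise. Suppose an oracle evaluates $v$ and solves $\min_J\{v(\omega,r_J)-\pi(J)\}$. Then the bound of Theorem 1 on $z(x)$ holds with $\Delta=m$, using polynomial time and polynomially many oracle calls.

*Proof.* Inequality (4) holds with $\Delta=m$. Obtain $u_j$ by rounding the positive values of $v_j$ up to powers of two, and locate the steps by bisection. The bound on the length of the values provides $z_0$.

Only Proposition 6 needs a new proof. Maximize $\sum_j\pi_j(1-\sigma_j)$ over price vectors, using the oracle for separation. By duality there are weights $\bar y_J\ge0$, with $\sum_{J\ni j}\bar y_J\ge1-\sigma_j$, such that $\sum_J\bar y_Jv(\omega,r_J)$ equals the maximum. Select each $J$ independently with probability $\min\{1,\alpha\bar y_J\}$. Row $j$ is missed with probability at most $e^{-\alpha(1-\sigma_j)}$, in which case it is covered separately. Hence $v(\omega,r)$ is at most the right-hand side of (13), which is all that (15) requires. ■

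For example, $v$ may be the length of a shortest tour, in a metric, from a depot through the customers whose demand has not been met.

## 6. A Matching Lower Bound

We need hard set covering instances whose elements are arranged in large blocks. The construction follows Lund and Yannakakis (1994), Feige (1998), Trevisan (2001) and Moshkovitz (2015). We include it because the block structure is essential here.

**Fact C** (Feige, 1998; Raz, 1998). There is $\gamma>0$ such that the following problem is NP-hard for every fixed $\nu\ge1$. A bipartite graph has left degree $3^\nu$ and right degree $5^\nu$. Left vertices have $7^\nu$ labels and right vertices have $2^\nu$. Each edge carries a map from left to right labels, and is satisfied if it maps the label of its left end to that of its right end. One must distinguish instances in which all edges can be satisfied from those in which at most a fraction $2^{-\gamma\nu}$ can.

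**Proposition 10.** There is a constant $C_1\ge1$ such that, for every sufficiently large fixed $N$, unit cost set covering is NP-hard to approximate within $\ln N-C_1\ln\ln N$ on the following instances. The elements are partitioned into blocks of size $N$, each set meets at most $(\ln N)^{C_1}$ blocks, and each block meets at most $(\ln N)^{C_1}$ sets.

*Proof.* Let $D=\lceil\ln N\rceil$, and let $\nu$ be least with $2^{-\gamma\nu}<D^{-7}$ and $5^\nu\ge D$. Then $2^\nu=(\ln N)^{O(1)}$. Put

$$d=\big\lfloor(D-1)\ln\big(N/(2^\nu D)\big)\big\rfloor\le D^2.$$

There are $2^\nu$ partitions of $\{1,\dots,N\}$, each into $D$ numbered parts, such that no family of at most $d$ parts from distinct partitions is a cover. Indeed, for independent uniformly random partitions, a given family is a cover with probability at most

$$\exp\big(-N(1-1/D)^d\big)\le\exp(-2^\nu D),$$

and there are at most $(D+1)^{2^\nu}$ families. As $N$ is fixed, such partitions can be found by enumeration. Index them by the right labels.

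Take an instance from Fact C with $n_0$ left vertices. Identify the edges at each right vertex with the field of order $5^\nu$, and fix distinct field elements $\lambda_1,\dots,\lambda_D$. For every right vertex and every pair $(s,t)$ of field elements, create a block of $N$ elements, associated with the edges $e_k=s+\lambda_kt$, $k=1,\dots,D$. Given the right vertex of a random block, these edges are uniform and pairwise independent.

Create one set for each left vertex and each of its labels. Whenever the vertex is the left end of the edge $e_k$ of a block, the set contains part $k$ of the partition indexed by the image of the label under $e_k$. A set meets at most $3^\nu25^\nu$ blocks, and a block meets at most $D7^\nu$ sets.

A labeling satisfying all edges gives a cover by $n_0$ sets. Conversely, suppose a cover has at most $\rho n_0$ sets, where

$$\rho=(1-1/D)\,d/D=\ln N-O(\ln\ln N).$$

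The cover assigns a list of labels to each left vertex. For a random block, the lists at the left ends of $e_1,\dots,e_D$ have expected total length at most $(1-1/D)d$. With probability at least $1/D$, this length is at most $d$. Such a block must receive two different parts of one partition. So for some $k\ne k'$, the lists at $e_k$ and $e_{k'}$ contain labels with the same image.

Draw two independent left labelings $f,f'$, uniformly from the lists, and arbitrarily where a list is empty. For some fixed pair $k\ne k'$, the image of $f$ under $e_k$ equals the image of $f'$ under $e_{k'}$ with probability at least $1/(D^3d^2)\ge D^{-7}$. Label each right vertex by the image of $f'$ under a random incident edge. By pairwise independence, this labeling and $f$ satisfy an expected fraction at least $D^{-7}>2^{-\gamma\nu}$ of the edges. Hence no such cover exists in the second case of Fact C. ■

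We now store many elements in one random row, at different depths of its lower tail.

*Proof of Theorem 2.* Put $M=\lceil(\ln\Delta K)^{C_1}\rceil$. If $C$ is large enough, the hypothesis makes $\Delta K$ as large as needed and gives $\Delta\ge M$. We use Proposition 10 with a value of $N$ satisfying $\Delta K/(4M^3)\le N\le\Delta K$, so that

$$\ln N=\ln(\Delta K)-O(\ln\ln(\Delta K)).$$

We may assume that every element lies in some set. Let $s^*$ be the size of a minimum cover. Each set becomes an input of opening cost $1$, and the variables $x_{ij}$ have cost zero. It is then optimal to take $x_{ij}=x_{i0}$.

If $K<M^2$, take $N=\lfloor\Delta/M\rfloor$. Make each element a row with target $1$, penalty $1$, and deterministic yields given by the incidence matrix. Each input meets at most $\Delta$ rows, and $z^*=s^*$. The result follows in this case.

Suppose now that $K\ge M^2$. Put $H=\lfloor K/M\rfloor$ and $N=H\lfloor\Delta/M\rfloor$. Divide each block into pieces of $H$ elements, and make each piece a row. An input has yield zero in the pieces that its set misses, so it meets at most $\Delta$ rows. Consider one row, with elements numbered $k=1,\dots,H$, and define

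$$\beta=\lceil\log_2(MN^2)\rceil,\qquad\ell_0=0,\qquad\ell_k=M\ell_{k-1}+\beta,\qquad t_k=(M+1)^{H-k}.$$

For input $i$, let $g_{ik}$ be the largest $\ell_{k'}$ such that $k'\le k$ and element $k'$ belongs to set $i$. Let $g_{ik}=0$ if there is no such $k'$. The yield $\xi_i$ takes values in $\{t_1,\dots,t_H,0\}$, with

$$P(\xi_i<t_k)=2^{-g_{ik}}.$$

This defines a distribution because $g_{ik}$ is nondecreasing in $k$. All yields, in all rows, are independent. At most $M$ of these inputs meet the row, so a sum of their yields is below $t_k$ exactly when every term is.

Put $w_k=2^{M\ell_{k-1}}$. The row has target $t_1$ and penalty $q=\sum_kw_k$. It also has one private input of cost zero, whose yield is $t_1-t_k$ with probability $w_k/q$. We may assume this input is used. If $S$ is the set of other inputs opened, the expected penalty of the row is

$$\sum_{k=1}^Hw_k\,P\Big(\sum_{i\in S}\xi_i<t_k\Big)=\sum_{k=1}^H2^{\,M\ell_{k-1}-\sum_{i\in S}g_{ik}}.\tag{20}$$

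If $S$ covers element $k$, some $g_{ik}$ equals $\ell_k$, and the $k$th term is at most $2^{-\beta}$. Otherwise $g_{ik}\le\ell_{k-1}$ for every $i\in S$, and the term is at least $1$.

The cost of $S$ is thus at least $|S|$ plus the number of uncovered elements, which is at least $s^*$. On the other hand, there are at most $MNs^*$ elements, so a minimum cover pays at most $s^*/N$ in penalties. Therefore

$$s^*\le z^*\le(1+1/N)\,s^*.$$

Finally, every possible value of every yield has probability at least $2^{-\ell_H}$. For the private input, this follows from $q\le H2^{\ell_H-\beta}\le2^{\ell_H}$. Hence $\log_2(1/p)\le(M+1)\ell_H\le\beta(M+1)^H$, and

$$\log_2\log_2(1/p)\le\log_2\beta+H\log_2(M+1)\le M+K/2\le K.$$

The instance has parameters at most $\Delta$ and $K$, and Proposition 10 gives the stated gap. ■

Theorem 2 leaves open whether the term $\ln K$ is needed when $\Delta$ is very small, for instance with a single row.

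Independence cannot be dropped from Theorem 1. Given a set covering instance with $N$ elements, take one row with target $1$ and penalty $N$. Let a uniformly random element determine all the yields, by incidence. Then $\Delta=1$, $p=1/N$ and $z^*=s^*$. With dependent columns, the ratio $(1-\varepsilon)\ln(1/p)$ is therefore NP-hard to achieve for every $\varepsilon>0$ (Dinur and Steurer, 2014).

## 7. Example

Consider one output with target $1$ and penalty $2^k$, where $k\ge6$. There are $n=8k$ inputs of unit cost, each yielding $0$ or $1$ with probability $1/2$. Opening $s$ inputs costs $s+2^{k-s}$, so $z^*=k+1$.

Let $\bar x_i=4/n$ for all $i$, and let $\bar\theta=1$. This point has objective value $5$. Suppose at least $n/4$ yields in a scenario equal $1$. Then $\bar x$ belongs to the integral polytope $\{x\in[0,1]^n\mid Tx\ge1\}$, at whose vertices the recourse cost is zero. Every affine minorant of this scenario's cost on the binary points is therefore nonpositive at $\bar x$. By Hoeffding's inequality, the other scenarios have total probability at most $e^{-k}$, and they contribute at most $2^ke^{-k}<1$. Thus $(\bar x,\bar\theta)$ satisfies all continuous L-shaped cuts and all scenario-wise Lagrangian cuts.

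The point also satisfies the integer optimality cuts of Laporte and Louveaux, including their improved versions. At $\ell_1$-distance at least $2$ from the vertex generating it, each of these cuts imposes no more than $\min_xQ(x)<1$ in this example. The point $\bar x$ is at distance at least $4$ from every vertex. All these cuts together therefore give a root bound of at most $5$.

Now take the tail cut with $A=\emptyset$, $t=1$ and $\ell=k-2-\lceil\log_2k\rceil$. Here $\psi_i\le1/\ell$. The proof of Proposition 3(a) uses only the lower bound on $a_i$, so we may take $a_i=1/\ell$. Since $\Delta=1$, we obtain

$$\theta\ge2^{k-\ell-2}\Big(1-\frac1\ell\sum_ix_i\Big).$$

As $2^{k-\ell-2}\ge\ell$ and $\theta\ge0$, this implies $\sum_ix_i+\theta\ge\ell$. For $k=64$, the optimal value is $65$. The earlier cuts give a bound of at most $5$, and this single tail cut gives $56$.
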